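# RCC with $k$-Valued Units Cannot Model the Ring FSA with $k+1$ States, Unless $k=3$: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring (1997) stated that no finite Recurrent Cascade Correlation (RCC) network whose units have $k$ output values can model a certain ring-shaped finite-state automaton (FSA) with $k+1$ states, whatever the transfer functions. The proof given here establishes this for every $k\neq 3$, even when the state may be decoded from all the units together. It consists of one counting argument and one classical fact about even permutations, both proved in full, and it uses no semigroup theory. The exception is necessary: with such decoding, three units with at most three values each do model the ring with four states.

## 1 Introduction

An RCC network (Fahlman, 1991) is a stack of units $U_0,\dots,U_{N-1}$ in which the only feedback runs from a unit to itself. If $i(t)$ is the input at time $t$, the value of $U_j$ is

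$$V_j(t)=f_j\bigl(i(t),\,V_j(t-1),\,V_{j-1}(t),\dots,V_0(t)\bigr). \tag{1}$$

The transfer functions $f_j$ are fixed but arbitrary. The list of all $N$ values will be called the network's *configuration*. The impossibility proof needs only the following consequence of Equation 1.

> **(P)** If two configurations agree on the lowest $j$ units, they still agree on those units after both receive the same inputs.

A network *models* an FSA if, after every input sequence, the FSA's state can be recovered from the network's configuration. Any decoding function is allowed, and it may also consult the most recent input. An impossibility result for this definition therefore holds for every choice of memoryless output layer.

## 2 Existing Proofs

Giles et al. (1995) and Kremer (1996) found FSA that RCC networks of sigmoid or threshold units cannot model, by examining the periods with which such units can oscillate. Ring (1997) removed the dependence on the transfer function. His argument follows output values that are shared by two FSA states, then by three, and so on, and repeats this for each unit in turn. Its inductive step assumes that lower units which reveal nothing about the state cannot help the unit above them. Section 4 shows that they can.

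The shortest valid route I know from earlier results goes through Krohn and Rhodes (1965). They proved that a finite simple group which divides a wreath product of finite semigroups must divide one of the factors. For $k=2$ and $k\ge4$, the alternating group on $k+1$ points is simple and is too large to divide the semigroup of a $k$-valued unit, and Ring's claim follows. Knorozova and Ronca (2023) and Nowak et al. (2026) develop this algebraic view of recurrent networks. Written out, the route requires embedding the network in a wreath product, passing from the model to a division of semigroups, lifting a group through that division, and analyzing the subgroups of a wreath product. Lemma 1 below replaces all four steps. Only the fact about alternating groups is kept.

The ingredients have precedents. Groups formed from inputs that return a set of states to itself appear in Zeiger (1967) and Eilenberg (1976), and Lemma 1 adapts the orbit–stabilizer count to units that need not be reversible. Chains of subgroups are used to *build* cascades by Egri-Nagy and Nehaniv (2009), and the network of Section 4 is an instance of that construction. Shakerinava et al. (2026) use subnormal chains to characterize the groups that diagonal state-space models can track. Lemma 2 is classical.

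## 3 Details of the Proof

In Ring's notation, a $DRU^k$ is a unit with at most $k$ possible values. The *Ring FSA* $RF^n$ has states and inputs $0,\dots,n-1$. Input $x$ exchanges the states $x$ and $x+1 \pmod n$ and leaves the others alone.[1]

Fix a network of $N$ $DRU^k$'s with any initial configuration, and put $n=k+1$. An input sequence, or *word*, $w$ takes a configuration $s$ to a configuration $s\cdot w$. It also performs a permutation $\pi(w)$ of the FSA's states. Permutations are multiplied from left to right, so that $\pi(ww')=\pi(w)\pi(w')$. Exchanges of neighbors generate the symmetric group $S_n$, so every permutation is performed by some word. The even permutations form the alternating group $A_n$.

The plan is to look at words that leave the network as they found it, and to show that these words can still move the FSA to any state.

Among the reachable configurations, choose one, $s$, from which the fewest configurations can be reached. Everything reachable from $s\cdot w$ is reachable from $s$, so by minimality the two sets are equal. In particular,

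$$\text{for every word } w \text{ there is a word } r \text{ with } s\cdot wr=s. \tag{2}$$

Say that $w$ *restores* the lowest $j$ units if $s\cdot w$ agrees with $s$ on them. For $0\le j\le N$, let

$$G_j=\{\pi(w): w \text{ restores the lowest } j \text{ units}\}.$$

**Lemma 1** *The sets $S_n=G_0\supseteq G_1\supseteq\dots\supseteq G_N$ are groups, and $|G_j|\le k\,|G_{j+1}|$ for every $j<N$.*

**Proof:** By (P), if two words restore the lowest $j$ units, then so does their concatenation. Thus $G_j$ contains the identity and is closed under multiplication. Being finite, it is a group.

Sort the words $w$ that restore the lowest $j$ units into at most $k$ classes, according to the value of $U_j$ in $s\cdot w$. Within a class, all the configurations $s\cdot w$ agree on the lowest $j+1$ units. By (2), some word $r$ returns one of them to $s$. By (P), $wr$ then restores the lowest $j+1$ units for *every* $w$ in the class, so

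$$\pi(w)\in G_{j+1}\,\pi(r)^{-1}.$$

Each class therefore contributes at most $|G_{j+1}|$ permutations to $G_j$. ∎

**Lemma 2** *Let $n=3$ or $n\ge5$, and let $H\subseteq G$ be subgroups of $S_n$ with $|G|<n|H|$. If $G$ contains $A_n$, then so does $H$.*

**Proof:** By right multiplication, $A_n$ permutes the right cosets of $H$ in $G$, of which there are at most $n-1$. The elements that fix every coset form a normal subgroup $K$ of $A_n$, and $K\subseteq H$. Since $n!/2>(n-1)!$, the group $K$ is nontrivial. But $A_n$ is simple, so $K=A_n$. ∎

For completeness, here is the textbook proof that $A_n$ is simple (e.g., Jacobson, 1985). The group $A_3$ has prime order, so let $n\ge5$. In a nontrivial normal subgroup $K$, take $\sigma\ne1$ moving as few states as possible. Suppose that $\sigma$ is not a 3-cycle. Since $\sigma$ is even, one of two cases holds:

1. $\sigma$ sends $a\to b\to c$ and moves two further states $d,e$, all five being distinct.
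2. $\sigma=(a\,b)(c\,d)\cdots$ is a product of disjoint exchanges. In this case let $e$ be any fifth state.

Let $\sigma'\in K$ be the conjugate of $\sigma$ obtained by renaming $c,d,e$ as $d,e,c$. It differs from $\sigma$ at $b$ in case 1, and at $d$ in case 2. In case 1 the two agree at $a$ and at all fixed points of $\sigma$. In case 2 they agree at $a$, at $b$, and at all fixed points of $\sigma$ except possibly $e$. Either way, $\sigma'\sigma^{-1}\neq1$ moves fewer states than $\sigma$, a contradiction.

So $K$ contains a 3-cycle. Any two 3-cycles are conjugate in $A_n$, because a conjugating permutation can be made even by exchanging two states outside the cycle. Since 3-cycles generate $A_n$, we get $K=A_n$.

**Theorem 1** *If $k\neq3$, no RCC network of finitely many $DRU^k$'s models $RF^{k+1}$. Indeed, every such network has a single configuration that occurs together with each of the $k+1$ states of the FSA.*

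**Proof:** For $k=1$ the network has only one configuration, and the claim is immediate. Otherwise $n=3$ or $n\ge5$. The group $G_0$ contains $A_n$. Since $k<n$, Lemmas 1 and 2 pass this property from each $G_j$ to $G_{j+1}$. Hence $G_N$ contains $A_n$, which can carry any state to any other.

Let $u$ be a word that brings the network to $s$. For each state $q$ there is then a word $w_q$, restoring all $N$ units, such that $uw_q$ leaves the FSA in state $q$. All $k+1$ words $uw_q$ leave the network in $s$.

Appending the same inputs to these words keeps the configurations equal and keeps the FSA's states distinct. So the network never recovers, and a decoder gains nothing by consulting the most recent input. ∎

## 4 Three-Valued Transfer Functions

Ring's theorem is stated with no exception for $k=3$. If one insists that a single $k$-valued unit display all $k+1$ state names, it holds trivially for every $k$, whatever the network's structure. The substantive claim, and the one that Ring's proof addresses, is that the units cannot distinguish the states. For $k=3$ this claim is false.

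**Theorem 2** *An RCC network of one three-valued unit and two two-valued units models $RF^4$.*

**Proof:** Along with the FSA's state $q$, follow a second state $p\ne q$ that is moved by the same exchanges. Consider three increasingly detailed descriptions of the pair, and let the units hold the values shown.

| $j$ | Description $D_j$ | Value $V_j$ |
|:-:|:--|:--|
| 0 | the unordered split of the four states into $\{q,p\}$ and the other two | $D_0$ itself: $01/23$, $02/13$ or $03/12$ |
| 1 | the set $\{q,p\}$ | whether $0\in\{q,p\}$ |
| 2 | the ordered pair $(q,p)$ | whether $q<p$ |

The values $V_0,\dots,V_j$ determine $D_j$ and are determined by it. An input $x$ acts on each description by exchanging two state names, and applying $x$ twice changes nothing.

Unit $U_0$ simply applies $x$ to its previous value. For $j=1,2$, unit $U_j$ reads the new $D_{j-1}$ from the units below it and applies $x$ to recover the old $D_{j-1}$. Together with its own previous value, this gives the old $D_j$. Applying $x$ to that gives the new $D_j$, and hence the new $V_j$. These updates have the form of Equation 1, and the three values always determine $q$. ∎

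Every value of $U_0$ here is consistent with all four states, yet $U_0$ is what allows the higher units to keep track of the state. This is the possibility that Ring's inductive step overlooks. Three-valued units are still limited: a $DRU^3$ is also a $DRU^4$, so by Theorem 1 no finite network of them models $RF^5$.

## 5 Continuous Transfer Functions

A unit whose value is stored in $b$ bits is a $DRU^k$ with $k=2^b\ne3$. Theorem 1 thus covers sigmoid, radial-basis and all other units at any fixed precision.

No claim is made here for exact real values. Ring suggests an extension to continuous functions with finitely many fixed points, but that hypothesis alone is not enough. For each input $x$, let $f_0(x,\cdot)$ be a polynomial that agrees on $0,\dots,n-1$ with the exchange performed by $x$. Each of these polynomials has finitely many fixed points, and this single unit models $RF^n$.

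## 6 Conclusion

Requiring one more $k$-valued unit to be restored shrinks the group of available permutations by a factor of at most $k$. For $k\neq3$, no such step can lose any even permutation of $k+1$ states. So no finite RCC network of $k$-valued units models $RF^{k+1}$ when $k\ne3$, while for $k=3$ three units suffice. Since the initial configuration was arbitrary, the impossibility extends to any FSA that contains a reachable copy of $RF^{k+1}$, $k\neq3$: first drive the FSA into the ring, then use only the ring's inputs.

## Footnotes

[1] These are the transitions tabulated in Lemma 2 of Ring (1997), with arithmetic taken modulo the number of states.
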